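# Recursive-Feasibility Constraints Convexify Joint Chance-Constrained MPC up to a Horizon-Free Risk Factor under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies stochastic Model Predictive Control (MPC) of linear systems with bounded disturbances, optimized feedback, and a joint chance constraint of level $\alpha$ over a Wasserstein ball of radius $\epsilon\ge0$. The nominal disturbances are i.i.d. and log-concave. We show that the $t$-step-ahead constraints used to obtain recursive feasibility make this nonconvex problem convex up to a change in the risk level. An explicit convex set contains every feasible policy, and all its members are feasible at level $\alpha+\gamma+O(\alpha^2)$, uniformly in the horizon and all dimensions. Here $\gamma=0$ if $\epsilon=0$, and otherwise $\gamma=\max\{\alpha,\epsilon/\delta_{\mathcal W}\}$, where $\delta_{\mathcal W}>0$ is the margin between the nominal support and the boundary of the disturbance set. For disturbance-affine policies and $q$ state constraints with $q\alpha\le1/4$, a recursively feasible quadratic program of polynomial size, built from samples, attains level $\alpha+\gamma+O(q\alpha^2)$ with high probability. These levels are optimal to first order. Attaining any level below $\min\{1,\alpha+\gamma\}$ is NP-hard for $\epsilon>0$, and a loss of order $\alpha^2$ is NP-hard to avoid for $\epsilon=0$. Without the $t$-step-ahead constraints, attaining any fixed level below one is NP-hard.

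## 1 Introduction

Stochastic MPC improves on worst-case designs by tolerating rare constraint violations. A natural specification bounds the probability of any violation within the prediction horizon. It is also natural to optimize the predicted feedback, for example through disturbance-affine policies [9]. Combining the two is difficult, because the decision variables then multiply the disturbances inside a joint chance constraint.

Known convexity results avoid this combination. For fixed feedback and log-concave disturbances, the constraint is convex by Prékopa's theorem [15]. Shen and Jiang [18] extend this to Wasserstein balls with a log-concave center, and treat decision-dependent coefficients for a single inequality. Risk allocation through Boole's inequality is convex for Gaussian noise and fixed feedback [3]. When the feedback is free, the allocation is fixed or updated iteratively [14], or the gain is selected from a finite list by mixed-integer programming [2]. Conditional Value-at-Risk (CVaR) gives a safe convex approximation [13], but the CVaR and Bonferroni approximations can be arbitrarily poor [6]. The exact problem with an empirical center is strongly NP-hard [21].

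Recursive feasibility is usually regarded as a further burden. Following Kouvaritakis et al. [11], Chen and Doerschel [5] secure it in Wasserstein MPC with disturbance-affine feedback by adding $t$-step-ahead constraints. These require the chance constraint to hold on the remaining horizon after any $t$ disturbances. They replace each constraint by CVaR because of nonconvexity, without bounding the loss, and identify the added constraints as a computational obstacle.

In this work, we show that the added constraints are what makes the exact problem approximable. They bound every one-step conditional violation probability, so that this probability is close to a convex hazard function. They also prevent violations from clustering, so that Boole's inequality over time is nearly tight. Theorem 6 turns these two facts into a convex reformulation, valid also for nonlinear feedback. Theorem 9 gives a sample-based quadratic program, and Theorem 13 gives matching lower bounds. For a log-concave nominal law, a fixed number of state constraints and $\alpha\to0$, the best attainable ratio of guaranteed to prescribed risk is as follows.

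| Setting | Ratio |
|---|---|
| No $t$-step-ahead constraints | unbounded |
| All $t$-step-ahead constraints, $\epsilon=0$ | $1$ |
| All $t$-step-ahead constraints, $0<\epsilon\le\alpha\delta_{\mathcal W}$ | $2$ |

To our knowledge, no earlier convex formulation of this problem with optimized feedback has a horizon-free guarantee of this kind.

## 2 Preliminaries

### 2.1 Notation

Vector inequalities are componentwise, $\|\cdot\|$ is the $L_1$-norm, and $\oplus$ is Minkowski addition. The support function of $\mathcal W$ is $\sigma_{\mathcal W}$, and $\Delta_m\subset\mathbb R^m$ is the probability simplex. For $a\in(0,1)$, put $\kappa(a):=-\ln(1-a)/a\ge1$. Convexity of $-\ln(1-p)$ gives
$$p\le-\ln(1-p)\le\kappa(a)\,p,\qquad 0\le p\le a. \tag{1}$$

### 2.2 Wasserstein Distance and Ambiguity Set

The distance $W_1(\nu,\nu')$ is the minimum of $\mathbb E\|\xi-\xi'\|$ over couplings of $\nu$ and $\nu'$. Fix a polytope $\mathcal W\subset\mathbb R^{n_w}$, a horizon $H$, a radius $\epsilon\ge0$ and a level $\alpha\in(0,1)$. Let $\mu$ be a nominal law with support $\mathcal S\subseteq\mathcal W$, and define
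$$\mathcal B_t:=\{\nu\text{ on }\mathcal W^{H-t}: W_1(\nu,\mu^{H-t})\le\epsilon\},\qquad 0\le t<H,$$
where $\mu^{H-t}$ is the product law. The *margin* $\delta_{\mathcal W}$ is the largest $r\ge0$ with $\mathcal S\oplus\{e:\|e\|\le r\}\subseteq\mathcal W$.

**Assumption 1.** The law $\mu$ is log-concave: $\mu(\lambda C+(1-\lambda)C')\ge\mu(C)^\lambda\mu(C')^{1-\lambda}$ for closed convex $C,C'$ and $\lambda\in(0,1)$. If $\epsilon>0$, then $\delta_{\mathcal W}>0$.

Every log-concave density defines such a law [15]. Examples are uniform and truncated Gaussian laws on convex bodies. Throughout,
$$\delta:=\min\{\delta_{\mathcal W},\epsilon/\alpha\},\qquad 
\gamma:=\begin{cases}0,&\epsilon=0,\\ \epsilon/\delta=\max\{\alpha,\epsilon/\delta_{\mathcal W}\},&\epsilon>0.\end{cases}\tag{2}$$

### 2.3 Sampling and Complexity Results

We use three published results.

**(F1)** [4, 19]. There is a universal $C$ such that $N\ge C\tau^{-2}(qd\ln(2q)+\ln(1/\zeta))$ independent samples from any law on $\mathbb R^d$ have the following property with probability at least $1-\zeta$. The empirical and true probabilities differ by at most $\tau$ on every union of $q$ sets of the form $\{\xi:a^{\mathrm T}\xi>b\}$.

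**(F2)** [7]. For every constant $C>1$, given a set system and an integer $b$, it is NP-hard to distinguish whether there is a cover by at most $b$ sets or none by at most $Cb$ sets.

**(F3)** [1, 17]. For every $\vartheta>0$, there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given a bipartite graph with a map $P_e:\Sigma\to\Sigma$ on each edge $e=(a,b)$, distinguish whether some labeling $\ell$ satisfies $P_e(\ell(a))=\ell(b)$ on all edges, or every labeling does so on less than a fraction $\vartheta$.

## 3 Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad w_k\in\mathcal W,$$
with state constraint set $\mathcal X=\{x:Fx\le f\}$, where $F$ has rows $F_1,\dots,F_q$. A *plan* $\theta$ consists of an initial state $x_0$ and continuous input laws $u_k(w_0,\dots,w_{k-1})$ for $0\le k<H$. Plans are combined pointwise, so the states are affine in $\theta$ for each disturbance sequence. Hard constraints are described by a convex set $\Theta$ of plans.

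The main example is $\Theta_{\rm aff}$. It consists of the disturbance-affine plans $u_k=c_k+\sum_{i<k}K_{ki}w_i$ with $u_k\in\mathcal U$ and $x_H\in\mathcal X_f$ for all disturbances in $\mathcal W^H$. The sets $\mathcal U$ and $\mathcal X_f$ are polytopes. For recursive feasibility we use the usual terminal condition.

**Assumption 2.** There is a gain $K_f$ with $(A+BK_f)\mathcal X_f\oplus D\mathcal W\subseteq\mathcal X_f\subseteq\mathcal X$ and $K_f\mathcal X_f\subseteq\mathcal U$.

As in the reformulation of [5], the worst case over the first $t$ disturbances is taken row by row.

**Definition 3.** For $0\le t\le k<H$ and $\mathbf w=(w_t,\dots,w_{H-1})$, let
$$g^t_{kj}(\theta,\mathbf w):=\max_{w_0,\dots,w_{t-1}\in\mathcal W}(F_jx_{k+1}-f_j).$$
The *$t$-step-ahead risk* and the *exact feasible set* at level $a$ are
$$R_t(\theta):=\sup_{\nu\in\mathcal B_t}\nu\Big(\max_{k\ge t,\,j}g^t_{kj}>0\Big),\qquad 
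\mathcal E(a):=\{\theta\in\Theta:R_t(\theta)\le a,\ 0\le t<H\}.$$

The exact MPC problem minimizes a convex cost over the plans in $\mathcal E(\alpha)$ that start at the measured state. For $\Theta=\Theta_{\rm aff}$, this is problem $P_{N_h}$ of [5] before the CVaR approximation, with a log-concave center in place of the empirical one. Other centers are discussed in Remark 7.

## 4 Chance Constraint Reformulation

We first replace the ambiguity set by a deterministic perturbation. For $\mathbf w\in\mathcal S^{H-t}$, write
$$\max_{\|\mathbf e\|\le\delta}g^t_{kj}(\theta,\mathbf w+\mathbf e)=F_jDw_k-s^t_{kj}(\theta,\mathbf w).\tag{3}$$
The perturbed sequence lies in $\mathcal W^{H-t}$ because $\delta\le\delta_{\mathcal W}$. The *slack vector* $s^t_k\in\mathbb R^q$ defined by (3) has three properties.

- It depends on $\mathbf w$ only through $w_t,\dots,w_{k-1}$, since $w_k$ enters $x_{k+1}$ additively.
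- It is concave in $\theta$, since the left side of (3) is a maximum of affine functions of $\theta$.
- It decreases with $t$:
$$s^t_k\ge s^{t'}_k,\qquad t\le t'\le k.\tag{4}$$

To see (4), note that for $t\le i<t'$ the point $w_i+e_i$ lies in $\mathcal W$. It is therefore among the values maximized over in $g^{t'}_{kj}$, and the rest of $\mathbf e$ still has norm at most $\delta$.

From now on, $\mathbb P$ and $\mathbb E$ refer to independent disturbances with law $\mu$. Define
$$V^t_k:=\{FDw_k\not\le s^t_k\},\qquad p_t:=\mathbb P\Big(\bigcup_{k\ge t}V^t_k\Big),\qquad m_t:=\sum_{k\ge t}\mathbb P(V^t_k).$$
The next lemma is a form of the familiar description of ambiguous chance constraints by distances to the unsafe set [6, 8, 20].

**Lemma 4.** Under Assumption 1, every plan satisfies $R_t\le p_t+\gamma$. Moreover, $R_t\le\alpha$ implies $p_t\le\alpha$.

*Proof.* If $\epsilon=0$, then $R_t=p_t$. Let $\epsilon>0$, and let $O\subseteq\mathcal W^{H-t}$ be the relatively open set where some $g^t_{kj}$ is positive. Couple $\mathbf w\sim\mu^{H-t}$ with $\mathbf w'\sim\nu\in\mathcal B_t$ so that $\mathbb E\|\mathbf w-\mathbf w'\|\le\epsilon$. Markov's inequality gives, for every $r>0$,
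$$R_t\le\mathbb P(\text{some point of }O\text{ is within distance }r\text{ of }\mathbf w)+\epsilon/r.\tag{5}$$
The choice $r=\delta$ proves the first claim.

Suppose $p_t>\alpha$. If $\mathbf w+\mathbf e\in O$ with $\|\mathbf e\|\le\delta$, then slightly shortening $\mathbf e$ keeps the point in $O$. Hence $\mathbb P(\operatorname{dist}(\mathbf w,O)<\delta')>\alpha$ for some $\delta'\in(0,\delta)$. Since $\alpha\delta'<\epsilon$, we can take mass $a>\alpha$ from this event with $a\delta'\le\epsilon$. Move each of its points to the first point within distance $\delta'$ in a fixed countable dense subset of $O$. The resulting law lies in $\mathcal B_t$ and gives $O$ mass at least $a$, so $R_t>\alpha$. $\square$

Next, define the one-step violation probability and its hazard,
$$h(s):=\mu\{w:FDw\not\le s\},\qquad\varphi(s):=-\ln(1-h(s))\in[0,\infty].$$
Both are nonincreasing. Applying Assumption 1 to the sets $\{w:FDw\le s\}$ shows that $\varphi$ is convex. By independence, $\mathbb P(V^t_k)=\mathbb E\,h(s^t_k)$.

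The following lemma contains the two effects of the $t$-step-ahead constraints. Its second part is a restart argument in the spirit of Khasminskii's lemma [10].

**Lemma 5.** Under Assumption 1, every $\theta\in\mathcal E(\alpha)$ satisfies, for all $t\le k$ and $\mathbf w\in\mathcal S^{H-t}$,
$$h(s^t_k(\theta,\mathbf w))\le\alpha,\qquad m_t\le\frac{\alpha}{1-\alpha}.$$

*Proof.* Lemma 4 gives $p_t\le\alpha$ for all $t$. The vector $s^k_k$ is deterministic, so (4) yields
$$h(s^t_k)\le h(s^k_k)=\mathbb P(V^k_k)\le p_k\le\alpha.$$

Let $Y_t$ count the events $V^t_k$, $k\ge t$, that occur, and put $Y_H=0$ and $m_H=0$. Let $T$ be the first such index, with $T=\infty$ if there is none. By (4), $V^t_i\subseteq V^{k+1}_i$ for $i>k\ge t$. Thus $Y_t\le1+Y_{k+1}$ on $\{T=k\}$.

The event $\{T=k\}$ depends only on $w_t,\dots,w_k$, whereas $Y_{k+1}$ depends only on later disturbances. Therefore
$$m_t=\mathbb EY_t\le\sum_{k\ge t}\mathbb P(T=k)(1+m_{k+1})\le\alpha\Big(1+\max_{k>t}m_k\Big).$$
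Backward induction on $t$ completes the proof. $\square$

We now bound the expected cumulative hazard instead of the violation probability. Let
$$\Lambda_t(\theta):=\sum_{k=t}^{H-1}\mathbb E\,\varphi(s^t_k(\theta,\mathbf w)),\qquad 
\beta:=\frac{-\ln(1-\alpha)}{1-\alpha}=\alpha+\tfrac32\alpha^2+O(\alpha^3),$$
$$\mathcal C:=\{\theta\in\Theta:\Lambda_t(\theta)\le\beta,\ 0\le t<H\}.$$

**Theorem 6.** Suppose Assumption 1 holds, and let $\Theta$ be any convex set of plans. Then $\mathcal C$ is convex and
$$\mathcal E(\alpha)\subseteq\mathcal C\subseteq\mathcal E(\beta+\gamma).\tag{6}$$

*Proof.* A convex nonincreasing function of concave arguments is convex, so each $\Lambda_t$ is convex. For $\theta\in\mathcal E(\alpha)$, Lemma 5 and (1) give $\Lambda_t\le\kappa(\alpha)m_t\le\beta$. For $\theta\in\mathcal C$, Lemma 4, Boole's inequality and $h\le\varphi$ give
$$R_t\le p_t+\gamma\le m_t+\gamma\le\Lambda_t+\gamma\le\beta+\gamma.\qquad\square$$

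The set $\mathcal C$ does not depend on the cost. Its set of feasible initial states contains that of the exact problem, and its optimal cost from each initial state is no larger. For $\epsilon=0$, the levels $\alpha=0.1$ and $\alpha=0.01$ give $\beta<0.118$ and $\beta<0.0102$, for every horizon. To enforce a prescribed risk, one chooses $\alpha$ so that $\beta+\gamma$ does not exceed it.

**Remark 7.** The argument covers two variants.

(i) Suppose each ball is centered at a law within distance $\rho<\epsilon$ of $\mu^{H-t}$, such as a sufficiently rich empirical law. It then lies between the balls of radii $\epsilon-\rho$ and $\epsilon+\rho$ around $\mu^{H-t}$. Lemma 4, and hence (6), holds with $\delta=\min\{\delta_{\mathcal W},(\epsilon-\rho)/\alpha\}$ and $\gamma=(\epsilon+\rho)/\delta$.

(ii) For $\epsilon=0$, the worst case may be taken outside the probability. The exact constraint then bounds by $\alpha$ the conditional probability of a future violation after every history in $\mathcal W^t$. The convex constraint bounds by $\beta$ the conditional expectation of $\sum_{k\ge t}\varphi(f-FAx_k-FBu_k)$ after every such history. The proof of (6) is the same, with $m_t$ the supremum over histories of the conditional expected number of violations.

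## 5 Quadratic Program for Disturbance-Affine Policies

We now take $\Theta=\Theta_{\rm aff}$ and assume that, apart from its margin, $\mu$ is known only through samples. Write $F_jx_{k+1}-f_j=a_{kj}+\sum_{i\le k}b_{kji}^{\mathrm T}w_i$, with coefficients affine in $\theta$. Then
$$s^t_{kj}=-a_{kj}-\sum_{i<t}\sigma_{\mathcal W}(b_{kji})-\sum_{t\le i<k}b_{kji}^{\mathrm T}w_i-\delta\max_{t\le i\le k}\|b_{kji}\|_\infty.\tag{7}$$

Let $\xi^1,\dots,\xi^N\in\mathcal S^H$ be independent trajectories with law $\mu^H$. In $s^t_k(\theta,\xi^l)$, the entries $\xi^l_0,\xi^l_1,\dots$ are substituted for $w_t,w_{t+1},\dots$. This alignment will preserve recursive feasibility.

Fix $\eta>0$ with $q(\alpha+\eta)<1$, and set
$$\tau:=\frac{\eta}{4H},\qquad n:=\lfloor(\alpha+\tau)N\rfloor<N,\qquad\hat\kappa:=\kappa(q(\alpha+\eta)).$$
For each row $j$, sort the numbers $F_jD\xi^l_0$ as $o_{j1}\ge\dots\ge o_{jN}$, where $o_{ji}$ comes from sample $l(j,i)$. Define
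$$\begin{aligned}\psi(s):=\min_{z\ge0,\ \lambda}\ &\frac1N\sum_{l=1}^Nz_l\\
\text{s.t. }\ &1\ge\lambda_{j1}\ge\dots\ge\lambda_{jn}\ge0,\qquad z_{l(j,i)}\ge\lambda_{ji},\\
&s_j\ge o_{j1}-\sum_{i=1}^n(o_{ji}-o_{j,i+1})\lambda_{ji},\end{aligned}\tag{8}$$
with constraints for all $j\le q$ and $i\le n$, and $\psi(s)=\infty$ if they are infeasible. This is the linear relaxation of the extended formulation of Luedtke, Ahmed and Nemhauser [12]. It is convex and nonincreasing in $s$.

Call the samples *accurate* if the conclusion of (F1) holds with this $\tau$ and $d=n_wH$.

**Lemma 8.** Under Assumption 1 and for accurate samples, $h(s)\le\hat\kappa(\psi(s)+\tau)$ for all $s$. If $h(s)\le\alpha$, then also $\psi(s)\le h(s)+\tau$.

*Proof.* Let $\hat h(s)$ be the fraction of samples with $FD\xi_0^l\not\le s$, so that $|\hat h-h|\le\tau$. If $h(s)\le\alpha$, at most $n$ samples violate $s$. Take $\lambda_{ji}=\mathbf 1\{o_{ji}>s_j\}$ and let $z$ indicate the violating samples. This is feasible in (8), so $\psi(s)\le\hat h(s)\le h(s)+\tau$.

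For the first claim, let $(z,\lambda)$ be feasible. For $u\in(0,1)$, put
$$n_j(u):=\#\{i:\lambda_{ji}\ge u\},\qquad \tilde s_j(u):=o_{j,n_j(u)+1}.$$
The last constraint in (8) reads $s\ge\int_0^1\tilde s(u)\,du$. A sample violating $\tilde s(u)$ equals $l(j,i)$ for some $j$ and some $i\le n_j(u)$, so it has $z_l\ge u$. Consequently,
$$\int_0^1\hat h(\tilde s(u))\,du\le\frac1N\sum_lz_l,\qquad h(\tilde s(u))\le\frac{qn}N+\tau\le q(\alpha+\eta).$$
Jensen's inequality and (1) now give
$$h(s)\le\varphi(s)\le\int_0^1\varphi(\tilde s(u))\,du\le\hat\kappa\Big(\frac1N\sum_lz_l+\tau\Big).\qquad\square$$

The sampled feasible set $\hat{\mathcal C}$ consists of all $\theta\in\Theta_{\rm aff}$ with
$$\Psi_t(\theta):=\frac1N\sum_{l=1}^N\sum_{k=t}^{H-1}\psi(s^t_k(\theta,\xi^l))\le\frac\alpha{1-\alpha}+\frac\eta2,\qquad0\le t<H.\tag{9}$$

**Theorem 9.** Suppose Assumption 1 holds, $\Theta=\Theta_{\rm aff}$ and $q(\alpha+\eta)<1$. There is a universal $C$ such that, if
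$$N\ge CH^2\eta^{-2}\big(qn_wH\ln(2q)+\ln(1/\zeta)\big),$$
then with probability at least $1-\zeta$,
$$\mathcal E(\alpha)\subseteq\hat{\mathcal C}\subseteq\mathcal E(\hat\beta+\gamma),\qquad\hat\beta:=\hat\kappa\Big(\frac\alpha{1-\alpha}+\eta\Big).$$
Minimizing a convex quadratic cost over $\hat{\mathcal C}$ is a quadratic program whose size is polynomial in $N$, $H$ and the size of the system description.

*Proof.* By (F1), the samples are accurate with probability at least $1-\zeta$. For fixed $w$, (7) shows that $\{\xi:FDw\not\le s^t_k(\theta,\xi)\}$ is one of the sets in (F1). Integrating over $w\sim\mu$ gives, simultaneously for all $\theta,t,k$,
$$\Big|\frac1N\sum_lh(s^t_k(\theta,\xi^l))-\mathbb P(V^t_k)\Big|\le\tau.\tag{10}$$

If $\theta\in\mathcal E(\alpha)$, then Lemmas 5 and 8 and (10) give $\Psi_t\le m_t+2H\tau$, which implies (9). Conversely, if (9) holds, then Lemma 8 and (10) give
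$$m_t\le\hat\kappa(\Psi_t+H\tau)+H\tau\le\hat\beta.$$
Lemma 4 then yields $R_t\le\hat\beta+\gamma$.

Finally, linear programming duality represents $\Theta_{\rm aff}$ and the support functions in (7) by polynomially many linear constraints. Since $\psi$ is nonincreasing, replacing the convex terms in (7) by epigraph variables is exact. The copies of (8) add $O(qH^2N^2)$ variables and constraints. $\square$

For $q\alpha\le1/4$ and $\eta=\alpha^2$, this gives $\hat\beta=\alpha+O(q\alpha^2)$.

## 6 Properties of the Reformulated MPC

### 6.1 Recursive Feasibility

**Proposition 10.** Suppose Assumptions 1 and 2 hold and $\Theta=\Theta_{\rm aff}$. The MPC with feasible set $\mathcal C$ is recursively feasible for all disturbances in $\mathcal W$. The same holds for $\hat{\mathcal C}$ with any fixed samples in $\mathcal S^H$.

*Proof.* Let $\theta$ be feasible and let $\bar w\in\mathcal W$ occur. Define $\theta^+$ to start from the successor state, with
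$$u^+_k(w_0,\dots,w_{k-1})=u_{k+1}(\bar w,w_0,\dots,w_{k-1}),\qquad k\le H-2,$$
and $u^+_{H-1}=K_fx^+_{H-1}$. By Assumption 2, $\theta^+\in\Theta_{\rm aff}$.

Since $\bar w$ is among the values maximized over, $s^t_k(\theta^+,\xi)\ge s^{t+1}_{k+1}(\theta,\xi)$ for $t\le k\le H-2$ and $\xi\in\mathcal S^H$. The last state of $\theta^+$ lies in $\mathcal X$ for all disturbances in $\mathcal W^H$. Hence $s^t_{H-1}(\theta^+,\xi)\ge FDw$ for every $w\in\mathcal S$, and both $\varphi$ and $\psi$ vanish there. It follows that $\Lambda_t(\theta^+)\le\Lambda_{t+1}(\theta)$ and $\Psi_t(\theta^+)\le\Psi_{t+1}(\theta)$, where $\Lambda_H=\Psi_H=0$. $\square$

As in [5], the joint risk bound concerns the planned trajectory. It also bounds the conditional violation probability of the next closed-loop step whenever the conditional disturbance law $\nu$ on $\mathcal W$ satisfies $W_1(\nu,\mu)\le\epsilon$, because then $\nu\otimes\mu^{H-1}\in\mathcal B_0$.

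### 6.2 Optimality of the Risk Level

The lower bounds rest on two lemmas, proved in the Appendix. The first realizes prescribed output laws by a time-invariant system.

**Lemma 11.** Let $\mathcal W=[-\omega,\omega]$, let $Z\subseteq[0,1]^M$ be a polytope given by inequalities, and let
$$v_k=a_k(z)+\sum_{i<k}b_{ki}(z)w_i,\qquad v_{H-1}=0,$$
where $a_k,b_{ki}$ are affine and all data are rational. In polynomial time one can construct a system satisfying Assumption 2, with a given initial state and the single state constraint $y\le\omega$, with the following property. Its plans in $\Theta_{\rm aff}$ from that state are parameterized affinely by $z\in Z$, and they give $y_{k+1}=v_k+w_k$.

The second converts a failure of convexity into hardness. It is analogous to the conversion of integrality gaps into hardness in [16], but needs only (F3).

**Lemma 12.** Fix $m$, $\bar\pi\in\Delta_m$ and $\vartheta>0$. Given a polytope $Z\subseteq[0,1]^M$ and a list of linear maps $L_b:Z\to\Delta_m$, it is NP-hard to distinguish the following cases.

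- For some $z\in Z$, every $L_bz$ is a vertex of $\Delta_m$.
- For every $z\in Z$, some $b$ satisfies $\|L_bz-\bar\pi\|_\infty\le\vartheta$.

**Theorem 13.** Fix rationals $0<\alpha<\alpha'<1$. Consider instances with $\Theta=\Theta_{\rm aff}$, a given initial state, $q=n_w=1$ and $\mu$ uniform on $[-1,1]$, satisfying Assumptions 1 and 2. The horizon and the state and input dimensions are part of the input. Consider the following cases.

(a) $\epsilon=0$, and the constraints on $R_t$ are imposed only for $t=0$, or only for $t\le H/2$.

(b) $\epsilon=0$, all constraints are imposed, and $\alpha'\le\alpha+(1-\alpha)\alpha^2/108$.

(c) $\epsilon>0$, all constraints are imposed, $\gamma$ in (2) equals a fixed rational number at least $\alpha$, and $\alpha'<\alpha+\gamma$.

In each case, it is NP-hard to distinguish instances feasible at level $\alpha$ from instances infeasible at level $\alpha'$. In each case there is also an instance for which no convex set lies between the feasible sets at these two levels.

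*Proof.* We specify the laws $v_k$, append a final step with $v=0$, and apply Lemma 11. Step $k$ is violated when $v_k+w_k>\omega$. In particular, a step with $v_k\le0$ cannot be violated by a disturbance in $\mathcal W$.

*Case (a).* Take $\omega=2$ and an instance of (F2) with $M$ sets. Put $p=\alpha/b$, and let $Z\subseteq[0,1]^M$ be the polytope of fractional covers. Each set $j$ receives two steps. The first has $v=0$ and disturbance $\xi_j$, and the second has
$$v=\frac{3M}{p}\,z_j\,(\xi_j-1+2p).$$
If $z$ indicates a cover of size at most $b$, a violation requires $\xi_j>1-2p$ for a selected set. Hence $R_0\le bp=\alpha$.

Suppose instead that no cover has size at most $Cb$. For any $z\in Z$, the sets with $z_j\ge1/M$ form a cover. For each of them, $\xi_j>1-p$ gives $v>3$ and hence a violation. Thus
$$R_0\ge1-(1-p/2)^{Cb}\ge1-e^{-C\alpha/2}>\alpha'$$
for a large constant $C$. Prepending $2M+1$ steps with $v=0$ makes $R_t=R_0$ for all $t\le H/2$.

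For the convexity claim, take $b=1$ and a single element contained in all $M$ sets. Each unit vector has risk at most $\alpha$. Their average has risk at least $1-(1-\alpha/2)^M$, which exceeds $\alpha'$ for large $M$.

*Blocks for cases (b) and (c).* We use $\omega>1$ and a radius $r\ge0$. A block consists of a *gate* followed by a *body*. The gate has $J$ steps with $v=0$, where $J(\omega-1)\ge3+r$. Let $G$ be the sum of $\omega-w_i$ over the gate. In the body, $v=\bar v-G$, where $\bar v\le3$ is affine in a parameter $\pi\in\Delta_m$ and does not involve disturbances outside the body.

When blocks are concatenated, the following hold for each $t$.

- In a block that starts at or after time $t$, every sequence within distance $r$ of $[-1,1]^{H-t}$ has $G\ge3$. No such sequence in $\mathcal W^{H-t}$ violates that block.
- At most one other block has steps at or after time $t$. Replacing $G$ by zero can only increase its rows. If $t$ is the first step of its body, the worst-case history gives exactly $G=0$.

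It therefore suffices to design a body with two properties when $G=0$. At each vertex $\pi$, its risk from every starting step is at most $\alpha$; in case (c) this must follow from (5) with radius $r$. For all $\pi$ near some $\bar\pi$, its risk from the first step exceeds $\alpha'$. One block with $Z=\Delta_m$ then proves the convexity claim. Concatenating blocks with parameters $\pi=L_bz$ from Lemma 12 proves NP-hardness.

*Body for case (b).* Take $\omega=2$, $r=0$, $m=2$, $\chi=\pi_1-\pi_2$ and $a=\alpha/6$. Define $h_0\in(0,\alpha)$ by
$$(1-h_0)\big((1-a)^2+a^2/3\big)=1-\alpha.$$
The body has four steps, with $\bar v$ equal to
$$1+2h_0,\qquad0,\qquad1+2a(1+\chi\xi),\qquad1+2a(1+\chi\xi),$$
where $\xi$ is the disturbance of the second step. A step with $\bar v=1+2p$, $p\in[0,1]$, is violated with probability $p$. The risk from the first step is therefore
$$1-(1-h_0)\,\mathbb E(1-a-a\chi\xi)^2=\alpha+(1-h_0)\frac{a^2}3(1-\chi^2).$$
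This equals $\alpha$ at the vertices and exceeds $\alpha'$ near $\chi=0$. The risk from the second step is no larger. From the third step on, $\xi$ takes its worst value in $[-2,2]$, and the risk is at most $3a+3a=\alpha$.

*Body for case (c).* Choose a rational $r\in(0,1/2)$ with $(1+\gamma)r<\alpha$, and set
$$\delta=r^2,\qquad\omega=1+\delta,\qquad\epsilon=\gamma\delta,\qquad\alpha_0=\alpha-(1+\gamma)r.$$
These values agree with (2) because $\gamma\ge\alpha$. Choose $m$ with $(1-r\delta/2)^{m-1}\le r$. The body has $m$ steps, with
$$\bar v_1=\delta+2\alpha_0\pi_1,\qquad\bar v_i=\delta\pi_i\quad(2\le i\le m).$$

At the first vertex only step 1 can be violated, and (5) bounds the risk by $\alpha_0+r/2+\gamma r\le\alpha$. At vertex $i\ge2$ only steps 1 and $i$ can be violated, each by a disturbance above $1$. Then (5) gives $r+\gamma r\le\alpha$. These bounds hold from every starting step.

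Let $\bar\pi_1=1-r$ and $\bar\pi_i=r/(m-1)$ for $i\ge2$. Near $\bar\pi$, we have $\pi_1\ge1-2r$ and all $\pi_i>0$. Step 1 is violated with nominal probability $\alpha_0\pi_1$. Independently, with probability at least $1-r$, one of the other body disturbances exceeds $1-r\delta$. Raising it to $\omega$ costs at most $(1+r)\delta$ and creates a violation. Spending the budget $\epsilon$ on such sequences that do not already violate step 1 gives risk at least
$$\min\Big\{1-r,\ \alpha_0(1-2r)+\frac{\gamma}{1+r}\Big\}.$$
As $r\to0$, this tends to $\min\{1,\alpha+\gamma\}>\alpha'$. A sufficiently small constant $r$ completes the proof. $\square$

**Remark 14.** Case (c) shows that the dependence on the margin is necessary: for $\epsilon/\delta_{\mathcal W}\ge1-\alpha$, no fixed level below one is attainable in polynomial time unless P = NP. It does not conflict with the convexity result of [18], whose ball has no support restriction.

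Log-concavity cannot simply be dropped either. In case (a), let $\mu$ instead put mass $p$ at $2$ and the rest at $0$, and use one step $v_j=z_j$ per set. Then $R_t\le R_0=1-(1-p)^{\#\{j:z_j>0\}}$ for all $t$. The gap of case (a) thus persists with all $t$-step-ahead constraints imposed.

### 6.3 Comparison with the CVaR Approximation

The CVaR constraint in [5] is applied to the maximum of all rows. It has no guarantee of the form (6), even when all $t$-step-ahead constraints hold.

Take $x_{k+1}=u_k+w_k$ with constraint $x\le1$, $\epsilon=0$, and $\mu$ uniform on $\mathcal W=[-1,1]$. Let $\mathcal U=[-2,2]$, $\mathcal X_f=[-1,1]$ and $H\ge2$. The plan with $u_0=2\alpha$ and all later inputs zero belongs to $\mathcal E(\alpha)$, and hence to $\mathcal C$. Its maximal row $g$ satisfies
$$\mathbb Eg\ge\mathbb E(2\alpha+w_0-1)_++\mathbb E\Big(\max_{1\le k<H}w_k-1\Big)=\alpha^2-\frac2H.$$
CVaR is at least the mean. For $H>2/\alpha^2$, the CVaR constraint therefore rejects this plan at every risk level.

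## 7 Conclusion

For a log-concave nominal law, with a positive support margin when $\epsilon>0$, the $t$-step-ahead constraints make joint chance-constrained MPC with optimized feedback convex up to the level $\alpha+\gamma+O(\alpha^2)$. The first-order term cannot be improved by any convex formulation, nor in polynomial time unless P = NP. Without these constraints, no comparable guarantee exists.

The sampled quadratic program has polynomial size, but its worst-case size is large, and we make no claim about real-time performance. Reducing that size and treating temporally dependent nominal disturbances remain open.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[2] F. M. Barbosa, J. Löfberg. Stochastic model predictive control with online risk allocation and feedback gain selection. arXiv:2604.04602, 2026.

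[3] L. Blackmore, M. Ono. Convex chance constrained predictive control without sampling. *AIAA Guidance, Navigation, and Control Conference*, 2009.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[5] X. Chen, L. Doerschel. Distributionally robust stochastic MPC under disturbance-affine feedback policies. arXiv:2604.12555, 2026.

[6] Z. Chen, D. Kuhn, W. Wiesemann. On approximations of data-driven chance constrained programs over Wasserstein balls. *Oper. Res. Lett.* 51, 2023.

[7] I. Dinur, D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[8] E. Erdoğan, G. Iyengar. Ambiguous chance constrained problems and robust optimization. *Math. Program.* 107, 2006.

[9] P. J. Goulart, E. C. Kerrigan, J. M. Maciejowski. Optimization over state feedback policies for robust control with constraints. *Automatica* 42, 2006.

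[10] R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* 4, 1959.

[11] B. Kouvaritakis, M. Cannon, S. V. Raković, Q. Cheng. Explicit use of probabilistic distributions in linear predictive control. *Automatica* 46, 2010.

[12] J. Luedtke, S. Ahmed, G. L. Nemhauser. An integer programming approach for linear programs with probabilistic constraints. *Math. Program.* 122, 2010.

[13] A. Nemirovski, A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.* 17, 2006.

[14] J. A. Paulson, E. A. Buehler, R. D. Braatz, A. Mesbah. Stochastic model predictive control with joint chance constraints. *Int. J. Control* 93, 2020.

[15] A. Prékopa. Logarithmic concave measures with application to stochastic programming. *Acta Sci. Math. (Szeged)* 32, 1971.

[16] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

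[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[18] H. Shen, R. Jiang. Convex chance-constrained programs with Wasserstein ambiguity. arXiv:2111.02486, 2021.

[19] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22, 1994.

[20] W. Xie. On distributionally robust chance constrained programs with Wasserstein distance. *Math. Program.* 186, 2021.

[21] W. Xie, S. Ahmed. Bicriteria approximation of chance-constrained covering problems. *Oper. Res.* 68, 2020.

## A Appendix

### A.1 Proof of Lemma 11

Use inputs $u_k=(v_k,d_k)\in\mathbb R\times\mathbb R^M$, and write $z:=d_0$, which is deterministic. Impose $z\in Z$ and the linear conditions
$$|d_{kj}|\le\omega z_j,\qquad|w_{k-1}-d_{kj}|\le\omega(1-z_j)\qquad(k\ge1,\ j\le M),$$
$$v_k=a_k(z)+\sum_{i<k}\big(b_{ki}(0)w_i+(\nabla b_{ki})^{\mathrm T}d_{i+1}\big).$$
At every vertex of $\mathcal W^H$, the inequalities force $d_k=zw_{k-1}$. An affine policy is determined by its values at these vertices, so this identity holds everywhere. Conversely, $d_k=zw_{k-1}$ satisfies the inequalities on $\mathcal W^H$. The conditions therefore select exactly the required policies, whose coefficients are affine in $z$.

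Write all the conditions as $\Gamma\varrho\le g$, where $\varrho$ lists the $H$ pairs $(u_k,w_k)$. Choose $M_1\ge\omega$ bounding all inputs of these policies, and let $\mathcal U=[-M_1,M_1]^{M+1}$. The state has three parts:

- the output $y$, with $y^+=v+w$;
- a shift register $\varrho$ holding the last $H$ pairs $(u,w)$;
- a clock $c\in\mathbb R^{H+1}$, with $c_0^+=0$ and $c_i^+=c_{i-1}$ for $1\le i\le H$.

Initially $c_0=1$ and all other coordinates vanish. Define $\mathcal X_f$ by
$$|y|\le\omega,\qquad\|\varrho\|_\infty\le M_1,\qquad c_0=\dots=c_{H-1}=0,\qquad0\le c_H\le1,$$
$$\Gamma\varrho\le g+M_2(1-c_H)\mathbf 1,$$
where $M_2$ is large enough to make the last inequality redundant when $c_H=0$.

At time $H$ we have $c_H=1$ and $y_H=w_{H-1}$, so the terminal constraint enforces exactly the conditions above. With $K_f=0$, every successor of a point of $\mathcal X_f$ has $c=0$, $|y|\le\omega$ and $\|\varrho\|_\infty\le M_1$. Hence Assumption 2 holds. All dimensions and coefficients have polynomial size. $\square$

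### A.2 Proof of Lemma 12

Take an instance of (F3) with parameter $\vartheta$. Let $Z$ consist of the families of probability vectors $z_a$ on $\Sigma$, one per vertex, such that $z_b$ is the image of $z_a$ under $P_e$ for every edge $e=(a,b)$. For each left vertex $a$ and each map $c:\Sigma\to\{1,\dots,m\}$, include the linear map sending $z$ to the image of $z_a$ under $c$. This gives a constant number of maps per vertex.

A labeling that satisfies all edges gives a family of point masses in $Z$. All its images are vertices of $\Delta_m$.

Suppose instead that every labeling satisfies less than a fraction $\vartheta$ of the edges, and let $z\in Z$. If every left vertex had a label of weight at least $\vartheta$, we could assign those labels and draw the label of each right vertex $b$ from $z_b$. Every edge would then be satisfied with probability at least $\vartheta$, a contradiction.

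Hence some left vertex has all weights below $\vartheta$. Order its labels, and cut the list where the cumulative weight first reaches $\bar\pi_1$, $\bar\pi_1+\bar\pi_2$, and so on. Each cut overshoots by less than $\vartheta$. The resulting $m$ groups define a map $c$ whose image is within $\vartheta$ of $\bar\pi$ in every coordinate. $\square$
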